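# Conditional Lower Bounds for Massively Parallel Earth-Mover Distance in Metric and High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree embeddings give constant-round algorithms with polylogarithmic approximation for both minimum spanning tree and Earth-Mover distance (EMD) in the Massively Parallel Computation (MPC) model. For spanning trees, the polylogarithmic loss has since been removed. We show that for EMD in general metrics it cannot be removed, assuming the 1-vs-2Cycle Conjecture for polynomially many machines.

Under this conjecture, consider any $R$-round algorithm with $n^{1-\Omega(1)}$ local space and polynomial total space that estimates the EMD between two $n$-point sets. Even when it is given all pairwise distances, its approximation factor must be at least $2^{-O(R)}\sqrt{\log n/\log\log n}$. The same bound holds in high-dimensional $\ell_\infty$, and the bound $2^{-O(R)}\sqrt p$ holds in high-dimensional $\ell_p$ for $p\le\log n/\log\log n$.

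Under the same assumptions we prove two bounds in Euclidean space of dimension $O(\log n)$. For every fixed $q>1$, approximating the $q$-Wasserstein distance within a small power of $n$ takes $\Omega(\log n)$ rounds. Approximating EMD within $1+\xi$, where $\xi\ge1/n$, takes $\Omega(\log(1/\xi))$ rounds. Whether Euclidean EMD has a constant-round constant-factor approximation is left open.

## CCS CONCEPTS

• Theory of computation → Massively parallel algorithms.

## KEYWORDS

Massively Parallel Computation; Earth-Mover distance; embeddings; conditional lower bounds

## 1 INTRODUCTION

A standard way to solve a metric problem on a large dataset is to replace the metric by a random tree. Following Bartal [7], Fakcharoenphol, Rao, and Talwar [9] showed that this loses a factor of $O(\log n)$. The approach suits Massively Parallel Computation (MPC), because the levels of the tree can be built simultaneously.

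Ahanchi, Andoni, Hajiaghayi, Knittel, and Zhong [2] embedded high-dimensional Euclidean point sets of polynomial aspect ratio into trees with distortion $\tilde O(\log^{1.5}n)$ in $O(1)$ rounds. They derived the same factor for minimum spanning tree (MST) and Earth-Mover distance (EMD). They also pointed out a contrast with metrics given as sparse graphs, where the 1-vs-2Cycle Conjecture forbids any finite distortion in $o(\log n)$ rounds. That obstruction disappears once distances can be read from the input. Goranci et al. [13] later reached distortion $O(\log n)$ using slightly superlinear total space.

Since then, the two applications have fared differently. For MST, a sequence of papers [14, 6, 19] eliminated the polylogarithmic loss. In particular, Oh and Shin [19] compute a $(1+\xi)$-approximate MST of any metric, given its distance matrix, in $O(\log(1/\xi))$ rounds. For EMD, near-exact constant-round algorithms are known in the plane [4]. In general metrics, the best constant-round factor in the literature we know of is still the $O(\log n)$ of a tree embedding. This leads to the question we study:

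*Is the polylogarithmic loss for EMD the price of using a tree, or the price of using a constant number of rounds?*

Under the 1-vs-2Cycle Conjecture, we show that in general metrics and in high-dimensional $\ell_\infty$ it is the price of constant rounds. Our bounds apply to algorithms that output only a number, and they do not assume component stability.

### 1.1 Massively Parallel Computation

In the MPC model [16], the input is spread over machines of bounded local space, measured in words of $O(\log n)$ bits. In each round, every machine computes on its own data and then exchanges messages whose total size fits in its local space.

Fix constants $\epsilon\in(0,1)$ and $C\ge4$. We call a randomized algorithm on $\Theta(n)$ points *efficient* if it uses $O(n^\epsilon)$ local space and $O(n^C)$ machines. On inputs of size $\mathrm{poly}(n)$, every fully scalable algorithm with polynomial total space is efficient for a suitable choice of its space parameter. Round counts are positive integers, and logarithms are base 2.

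We use the conjecture in its usual form with polynomially many machines [10, 18, 8, 6].

**Conjecture 1** (1-vs-2Cycle). *Distinguishing a $k$-cycle from two $(k/2)$-cycles takes $\Omega(\log k)$ rounds. Precisely, for all $\epsilon'<1$ and $C'$ there is $\kappa>0$ such that no algorithm with $O(k^{\epsilon'})$ local space and $O(k^{C'})$ machines succeeds with probability $2/3$ in $\kappa\log k$ rounds for all large even $k$.*

Like the conjecture, our lower bounds hold for infinitely many input sizes. We use $\Omega(\cdot)$ in this sense.

### 1.2 Tree Methods for Earth-Mover Distance

**Definition 1.** *Let $A$ and $B$ consist of $n$ red and $n$ blue points of a metric space, where points may share a location. For $q\ge1$, the **$q$-Wasserstein distance** is*
$$W_q(A,B)=\min_{\mu}\Big(\sum_{x\in A}\mathrm{dist}(x,\mu(x))^q\Big)^{1/q},$$
*where $\mu$ ranges over bijections from $A$ to $B$. The **Earth-Mover distance** is $W_1$. An **$\alpha$-approximation** outputs a number in $[W_q,\alpha W_q]$ with probability at least $2/3$.*

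In a general metric, the input is the colors and the full distance matrix. In $\ell_p^d$, it is the colors and the coordinates. All input numbers are integers of magnitude $\mathrm{poly}(n)$. The cost of a matching can be summed in $O(1)$ rounds, so our bounds also apply to algorithms that output a matching.

We recall how a tree gives an $O(\log n)$-approximation for metric EMD in $O(1)$ rounds. The construction of [9] draws a random order of the points and $O(\log n)$ geometrically spaced radii. For each radius, every point finds the first point of the order within that radius, by one aggregation over its row of the matrix. These labels determine its root-to-leaf path. The EMD on the tree is the sum, over edges, of the edge length times the red–blue imbalance below the edge, and this sum can be computed by sorting.

### 1.3 Our Contributions

Our main result shows that no constant-round algorithm improves on the tree by much more than a square root.

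**Theorem 1.** *Assume Conjecture 1. There is $K=K(\epsilon,C)$ such that every efficient $R(n)$-round $\alpha(n)$-approximation for EMD in general metrics satisfies*
$$\alpha(n)>2^{-KR(n)}\sqrt{\frac{\log n}{\log\log n}}$$
*for infinitely many $n$.*

Giving the algorithm coordinates does not remove the obstruction.

**Theorem 2.** *Assume Conjecture 1. There is $K=K(\epsilon,C)$ with the following property. Let $p=p(n)\in[1,\infty]$, let $16\log n\le d=d(n)\le n$, and set*
$$\lambda=\min\Big\{p,\ \frac{\log(d/\log n)}{\log\log(d/\log n)}\Big\}.$$
*Every efficient $R(n)$-round $\alpha(n)$-approximation for EMD in $\ell_p^d$ satisfies $\alpha(n)>2^{-KR(n)}\sqrt\lambda$ for infinitely many $n$.*

Theorem 2 says nothing useful for $p=2$. For Euclidean inputs we prove the following.

**Theorem 3.** *Assume Conjecture 1. For a suitable $d=\Theta(\log n)$, the following hold for efficient algorithms in $\ell_2^d$.*

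1. *For every $q>1$ there is $\eta=\eta(q,\epsilon,C)>0$ such that every $n^\eta$-approximation for $W_q$ uses more than $\eta\log n$ rounds for infinitely many $n$.*
2. *There is $K=K(\epsilon,C)$ such that, for $1/n\le\xi=\xi(n)\le1$, every $(1+\xi)$-approximation for EMD uses more than $K^{-1}\log(1/\xi)$ rounds for infinitely many $n$.*

By the first part, the constant-round polylogarithmic guarantee of [2] for EMD extends to no Wasserstein distance with $q>1$, unless the conjecture fails.

**1.3.1 Methods: Boxes and Exchanges.** Take a path of length $w$. Put a red and a blue point at each interior site, and a single point at each end. If the ends have different colors, shifting by one step matches red to blue. If they have the same color, that color has a surplus.

Cutting two paths in the middle and reconnecting them turns the end patterns (red, blue) and (blue, red) into (red, red) and (blue, blue). We call this an *exchange*. It cannot be noticed without relating the two ends of a path.

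One path does not give a useful gap, since the surplus is only about a $1/w$ fraction of its points. We therefore take a product of $m$ paths under the $\ell_\infty$ metric, which we call a *box*. If every factor has ends of different colors, all $m$ shifts can be made at once, and each point still moves by 1. If every factor has ends of one randomly chosen color, the surpluses accumulate like a random walk. At $m=\Theta(w^2)$, a constant fraction of the points have no partner in their own box.

We truncate all distances at $c$ and place different boxes at distance $c$. The two cases then differ in EMD by a factor $\Omega(c)$. A box has $w^{O(w^2)}$ points, which permits $w\approx\sqrt{\log n/\log\log n}$.

**1.3.2 Methods: Hiding an Exchange in MPC.** Polynomially many exchanges lead from the cheap instance to the expensive one. An approximation algorithm must therefore react to a random exchange with inverse polynomial advantage.

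To use this advantage, we slice boxes into about $L=w/c$ slabs and reconnect the slabs according to $L$ given permutations. Because of the truncation, each entry of the distance matrix depends on at most one permutation value. Whether the exchange has taken place depends on the composition of all $L$ permutations. Repeating the algorithm in parallel thus composes $L$ permutations in $O(R)$ rounds, and the conjecture forces $R=\Omega(\log L)$.

**1.3.3 Applications.**

**Corollary 1.** *Assume Conjecture 1, and consider efficient algorithms.*

1. *The best constant-round approximation factor for metric EMD lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$.*
2. *For fixed $\delta\in(0,1/2)$, a $(\log n)^{1/2-\delta}$-approximation for metric EMD takes $\Omega(\log\log n)$ rounds.*
3. *If $p=\omega(1)$ and $\omega(\log n)\le d\le n$, then EMD in $\ell_p^d$ has no constant-round constant-factor approximation.*
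4. *These lower bounds also hold for facility location and $k$-median with hard capacities.*

Items 1–3 follow from Theorems 1 and 2 and Section 1.2. For item 4, make the red points clients and the blue points free facilities of capacity one, with $k=n$. Together with [19], item 2 conditionally separates the round complexities of approximating metric EMD and metric MST.

**1.3.4 Related Lower Bounds.** Known limits for EMD concern embeddings into $L_1$ [11] and sketches [3]. They do not bound the rounds of a general MPC algorithm. A hypothesis is to be expected here, since unconditional superconstant bounds with polynomially many machines would separate $\mathsf{NC}^1$ from $\mathsf P$ [21].

The closest work is that of Azarmehr et al. [6], who derive from the conjecture an $\Omega(\log(1/\xi))$ bound for $(1+\xi)$-approximate metric MST. We borrow their device of relabeling the input at random and estimating output probabilities by repetition. Yaroslavtsev and Vadapalli [23] prove constant-factor hardness for single-linkage clustering in $\ell_p$.

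Spreading an instance in layers along the paths of a connectivity problem comes from Ghaffari, Kuhn, and Uitto [10]; see also [8]. They lift the $\Omega(\sqrt{\log n/\log\log n})$ locality bound of Kuhn, Moscibroda, and Wattenhofer [17] to component-stable algorithms for graph matching. Kapralov et al. [15] construct locally identical graphs with very different matching sizes. A gap in matching size does not by itself give a large gap in EMD, because an unmatched point may have a free partner three steps away.

Our amplification is the familiar behavior of statistical distance under products, as used by Sahai and Vadhan [22] and by Raz [20].

We do not close the gap in Corollary 1(1). We also do not rule out a constant-round constant-factor approximation for EMD in $\ell_1$ or $\ell_2$.

## 2 PRELIMINARIES

The cycle instance has $k$ vertices, with $k$ even and large. Throughout, set
$$\nu=2k,\qquad \gamma=(1-\epsilon)/2,\qquad n=\lceil\nu^{1+\gamma}\rceil\le\nu^2 .$$
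Then $n^\epsilon=O(k^{\epsilon(1+\gamma)})$ and $\epsilon(1+\gamma)<1$. Hence polynomially many copies of an efficient algorithm on $2n$ points can run side by side within the resources allowed by Conjecture 1. The values of parameters such as $\alpha(n)$ and $R(n)$ are known to the machines.

With polynomially many records, sorting, prefix sums, aggregation by key, and concurrent table lookups take $O(1)$ rounds [12]. The constant depends only on the local space exponent and the degree of the polynomial.

We use Achlioptas's version of the Johnson-Lindenstrauss lemma.

**Fact 1** ([1]). *There is $d_0=\Theta(\log n)$ such that the following holds for any $2n$ points of a Euclidean space. With probability at least $1-1/n$, a matrix of independent uniform signs with $d_0$ rows multiplies every pairwise distance by a factor in $[0.9\sqrt{d_0},\,1.1\sqrt{d_0}]$.*

**Definition 2.** *A real $q\ge1$ and integers $m\ge1$, $c\ge2$, $L\ge4$ are **admissible** if, with $w=Lc$,*
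$$4c^q(4w)^m\le\nu^\gamma. \tag{1}$$

## 3 BOX INSTANCES AND THEIR GAP

Fix admissible parameters, and write $\mathsf r,\mathsf b$ for the two colors.

**Definition 3.** *A **type** is a tuple $\tau\in\{\mathsf{rr},\mathsf{rb},\mathsf{br},\mathsf{bb}\}^m$. The **box** of type $\tau$ consists of all pairs $(x,\chi)\in\{0,\dots,w\}^m\times\{\mathsf r,\mathsf b\}$ such that, for every $i$,*

- *if $x_i=0$, then $\chi$ is the first letter of $\tau_i$;*
- *if $x_i=w$, then $\chi$ is the second letter of $\tau_i$.*

*The point $(x,\chi)$ has color $\chi$, and its distance to $(x',\chi')$ is $\min\{c,\|x-x'\|_\infty\}$.*

The points of each color form a product of intervals, with the following factors.

| $\tau_i$ | red interval | blue interval | sizes |
|---|---|---|---|
| $\mathsf{rb}$ | $[0,w-1]$ | $[1,w]$ | $w,\ w$ |
| $\mathsf{br}$ | $[1,w]$ | $[0,w-1]$ | $w,\ w$ |
| $\mathsf{rr}$ | $[0,w]$ | $[1,w-1]$ | $w+1,\ w-1$ |
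| $\mathsf{bb}$ | $[1,w-1]$ | $[0,w]$ | $w-1,\ w+1$ |

A *pad* is a red and a blue point at distance zero. An *instance* is a disjoint union of boxes and pads, in which points of different parts are at distance $c$. Every part has diameter at most $c$, so the triangle inequality holds.

**Definition 4.** *Given a type $\tau$ and a direction $i$, let $\tau[ab]$ be $\tau$ with its $i$th entry replaced by $ab$. An **exchange** replaces two boxes of types $\tau[\mathsf{rb}]$ and $\tau[\mathsf{br}]$ by two boxes of types $\tau[\mathsf{rr}]$ and $\tau[\mathsf{bb}]$.*

Let $M$ be the largest integer with $M(2w)^m\le n/2$, and put $N=M(2w)^m$. The instance $X_0$ consists of:

- $M$ *main* boxes of each type in $\{\mathsf{rb},\mathsf{br}\}^m$;
- $\nu$ *spare* boxes of each of the $4^m$ types;
- enough pads to bring the number of red points to $n$.

We transform the main boxes in $m$ stages. At the start of stage $i$, there are $M$ main boxes of each type in $\{\mathsf{rr},\mathsf{bb}\}^{i-1}\times\{\mathsf{rb},\mathsf{br}\}^{m-i+1}$. Pair them so that the two types in a pair differ exactly in direction $i$. Exchange the pairs one at a time, in a fixed order.

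This produces instances $X_0,X_1,\dots,X_T$ with $T=m2^{m-1}M$. The last one has $M$ main boxes of each type in $\{\mathsf{rr},\mathsf{bb}\}^m$. The spare boxes never change; they are needed in Section 4.

**Lemma 1.** *The instances are well defined and have the following properties.*

1. *Each $X_j$ has $n$ points of each color. Moreover $n/4\le N\le n/2$ and $T\le n$.*
2. *$X_0$ has a perfect red–blue matching $\mu$ with $\sum_x\mathrm{dist}(x,\mu(x))^q\le2N$.*
3. *In $X_T$, every perfect red–blue matching sends at least $\beta N$ red points of main boxes out of their box. Here $\beta=1/2$ if $m=2w^2$, and $\beta=1/w$ if $m=1$.*

**Proof.** (1) By (1), $(2w)^m\le n/4$, so $N\ge n/4$. Summing the interval sizes over types shows that the main boxes of $X_0$ have $N$ points of each color, and the spare boxes have $\nu(4w)^m$ of each color. Again by (1),
$$\nu(4w)^m\le \frac{n}{4c^q}\le \frac{N}{c^q}. \tag{2}$$
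The boxes therefore hold fewer than $n$ points of each color, and padding is possible. An exchange preserves both color counts, since $w+w=(w+1)+(w-1)$. Finally, $m\le w^m$ gives $T\le N$.

(2) In a main box of type $\tau$, let $z_i=1$ if $\tau_i=\mathsf{rb}$ and $z_i=-1$ if $\tau_i=\mathsf{br}$. The translation $x\mapsto x+z$ is a bijection from the red points to the blue points, and it moves every point by 1. The main boxes thus contribute $N$. Match the points of the spare boxes among themselves arbitrarily; by (2) they contribute at most $N$. The pads contribute nothing.

(3) For $\tau\in\{\mathsf{rr},\mathsf{bb}\}^m$, let $r_\tau$ and $b_\tau$ be the color counts of its box. At most $\min\{r_\tau,b_\tau\}$ red points can be matched inside that box. We have $\sum_\tau r_\tau=(2w)^m$, while
$$\sum_\tau\min\{r_\tau,b_\tau\}\le\sum_\tau\sqrt{r_\tau b_\tau}=2^m(w^2-1)^{m/2}=(2w)^m(1-w^{-2})^{m/2}.$$
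For $m=2w^2$, the last factor is at most $1/e<1/2$. For $m=1$, each of the $M$ main boxes of type $\mathsf{rr}$ has two surplus red points, and $2M=N/w$. ∎

## 4 HIDING AN EXCHANGE IN MPC

**Definition 5.** *A **tester** is an efficient algorithm that receives the colors and distance matrix of an instance, with the points listed in uniformly random order, and outputs a bit. It must output 1 with probability at most $0.4$ on $X_0$ and at least $0.6$ on $X_T$.*

This section proves an unconditional reduction.

**Theorem 4.** *Suppose that some admissible parameters have an $r$-round tester. Then 1-vs-2Cycle on $k$ vertices can be solved with probability $1-o(1)$ in $O(r\log k/\log L)$ rounds, using $O(k^{\epsilon(1+\gamma)})$ local space and $k^{O(1)}$ machines. The constant in the round bound and the exponent in the machine bound depend only on $\epsilon$ and $C$.*

We go through the *composition problem*. Its input is permutations $\pi_1,\dots,\pi_L$ of $[\nu]$, given as tables, and elements $s,t\in[\nu]$. The task is to decide whether $\pi(s)=t$, where $\pi=\pi_L\circ\dots\circ\pi_1$.

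Fix $j\in[T]$, and let $\tau$ and $i$ describe the exchange from $X_{j-1}$ to $X_j$. Obtain $Z_j$ from $X_{j-1}$ by deleting the two boxes to be exchanged and $\nu-2$ spare boxes of type $\tau[\mathsf{bb}]$. Writing $+$ for disjoint union and identifying a box with its type,
$$
\begin{aligned}
X_{j-1}&=Z_j+\tau[\mathsf{rb}]+\tau[\mathsf{br}]+(\nu-2)\,\tau[\mathsf{bb}],\\
X_j&=Z_j+\tau[\mathsf{rr}]+(\nu-1)\,\tau[\mathsf{bb}].
\end{aligned}\tag{3}
$$

We replace the $\nu$ deleted boxes by a gadget $G_j$. Its points are the triples $(v,x,\chi)\in[\nu]\times\{0,\dots,w\}^m\times\{\mathsf r,\mathsf b\}$ that satisfy three conditions:

- in every direction other than $i$, the pair $(x,\chi)$ obeys Definition 3 for $\tau$;
- if $x_i=0$, then $\chi=\mathsf r$ exactly when $v=s$;
- if $x_i=w$, then $\chi=\mathsf r$ exactly when $v=t$.

The *level* of a point is $\lfloor x_i/c\rfloor\in\{0,\dots,L\}$. Consider points $(v,x,\chi)$ and $(v',x',\chi')$ at levels $h\le h'$. They are *linked* if either $h'=h$ and $v'=v$, or $h'=h+1$ and $v'=\pi_{h'}(v)$. Linked points are at distance $\min\{c,\|x-x'\|_\infty\}$. All other pairs are at distance $c$.

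**Lemma 2.** *There is a color-preserving isometry from $Z_j+G_j$ to $X_j$ if $\pi(s)=t$, and to $X_{j-1}$ otherwise.*

**Proof.** For $a\in[\nu]$, let *strand* $a$ consist of the points whose first entry is $\pi_h\circ\dots\circ\pi_1(a)$, where $h$ is the level of the point. For $h=0$ this entry is $a$. Since the $\pi_h$ are permutations, the strands partition $G_j$.

Points of different strands are never linked, so their distance is $c$. Two points of one strand are linked unless their levels differ by at least two. In that case $|x_i-x_i'|>c$, so their distance $c$ again equals $\min\{c,\|x-x'\|_\infty\}$.

Each strand is therefore a box whose type agrees with $\tau$ outside direction $i$. In direction $i$, the first letter of strand $a$ is $\mathsf r$ exactly when $a=s$. The second letter is $\mathsf r$ exactly when $\pi(a)=t$.

If $\pi(s)=t$, one strand has entry $\mathsf{rr}$ and the other $\nu-1$ have $\mathsf{bb}$. Otherwise one has $\mathsf{rb}$, one has $\mathsf{br}$, and $\nu-2$ have $\mathsf{bb}$. Now apply (3). ∎

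---

**Algorithm 1** One Trial for the Composition Problem

**Input:** permutations $\pi_1,\dots,\pi_L$ of $[\nu]$, and $s,t\in[\nu]$
**Output:** a bit

1. Draw $j\in[T]$ uniformly at random.
2. List the points of $Z_j+G_j$ in uniformly random order.
3. Write their colors and distance matrix onto fresh machines, in a fixed layout.
4. Run the tester with fresh randomness and return its output.

---

**Lemma 3.** *Given an $r$-round tester, the composition problem can be solved in $O(r)$ rounds with error probability $O(n^{-5})$, using $O(n^\epsilon)$ local space and $n^{O(1)}$ machines.*

**Proof.** We first implement a trial. There are at most $n$ boxes, pads and strands, and $(w+1)^m\le n$. So there are $O(n^2)$ candidate points, each with an $O(\log n)$-bit name. The part $Z_j$ depends only on $j$, and membership in $G_j$ depends only on $j,s,t$.

Keep the $2n$ candidates that are points, and sort them by independent random keys from $[n^{20}]$. Conditioned on distinct keys, the order is uniform. We will run $O(n^2\log n)$ trials, so the probability of any tie is $O(n^{-5})$, and we condition on there being none. Each matrix entry is determined by two names and at most one lookup in a permutation table. Steps 1–3 thus take $O(1)$ rounds. The names are not passed to the tester.

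Let $P_j$ be the probability that the tester outputs 1 on $X_j$ in random order. Instances related by a color-preserving isometry give identically distributed inputs. By Lemma 2, a trial outputs 1 with probability
$$P_{\rm yes}=\frac1T\sum_{j=1}^{T}P_j\quad\text{if }\pi(s)=t,\qquad\qquad P_{\rm no}=\frac1T\sum_{j=0}^{T-1}P_j\quad\text{otherwise}.$$
These two numbers do not depend on the permutations or on $s,t$, and
$$P_{\rm yes}-P_{\rm no}=\frac{P_T-P_0}{T}\ge\frac1{5n}.$$

Run $O(n^2\log n)$ independent trials in parallel on the input. Run as many on a known yes-instance, namely identity permutations with $s=t$. By Hoeffding's inequality, with probability $1-O(n^{-5})$ both empirical means are within $1/(25n)$ of their expectations. They then differ by at most $2/(25n)$ if $\pi(s)=t$, and by at least $3/(25n)$ otherwise. Comparing them decides the problem. ∎

The remaining step is standard pointer jumping, as in [10, 18].

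**Proof of Theorem 4.** Apply Lemma 3 to all $\nu^2$ pairs $(s,t)$ in parallel. This computes the table of any product of at most $L$ permutations in $O(r)$ rounds, with error probability $O(n^{-3})$.

The input graph has $\nu=2k$ directed edges, which we number by sorting. Let $\sigma$ send $(a,a')$ to $(a',a'')$, where $a''$ is the neighbor of $a'$ other than $a$. The table of $\sigma$ takes $O(1)$ rounds to build. All orbits of $\sigma$ have length $k$ if the graph is one cycle, and length $k/2$ if it is two cycles. It suffices to test whether $\sigma^{k/2}$ is the identity.

Write $k/2$ in base $b=\lfloor L/2\rfloor$, and start with $\rho=\mathrm{id}$. For each digit $e$, from most to least significant, replace $\rho$ by $\rho^b\sigma^e$. Each update is a product of at most $L$ permutations, and at the end $\rho=\sigma^{k/2}$.

By (1) we have $4\le L\le\nu$, so there are $O(\log k/\log L)$ updates. All of them succeed with probability $1-o(1)$. Every object used has size bounded by a fixed polynomial in $n$, whatever the admissible parameters are. This gives the claimed dependence of the constants. ∎

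**Corollary 2.** *Assume Conjecture 1. For every constant $B$ there is an integer $K_0=K_0(\epsilon,C,B)\ge2$ for which the following is impossible: for every large even $k$, there are an integer $R\ge1$ and admissible parameters with $L=2^{K_0R}$ that have a tester using at most $BR$ rounds.*

**Proof.** Theorem 4 would solve 1-vs-2Cycle in $O(B\log k/K_0)$ rounds, with space and machine exponents independent of $K_0$. For large $K_0$, this is less than the corresponding $\kappa\log k$. ∎

## 5 HARDNESS IN METRIC AND NORMED SPACES

We now turn approximation algorithms into testers. For normed spaces, we must first give the points coordinates. We cannot afford to identify the boxes, so the coordinates are computed from the distance matrix alone.

**Definition 6.** *A map from an instance into a metric space is **faithful at scale $u$** if:*

- *the images of any two points $x,y$ are at distance at most $u\cdot\mathrm{dist}(x,y)$;*
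- *they are at distance at least $uc/16$ whenever $x$ lies in a box that does not contain $y$.*

The identity is faithful at scale 1. For $\ell_p$, we use Fréchet's embedding by rows of the distance matrix, followed by hashing.

**Lemma 4.** *From the distance matrix of any $X_j$, an efficient $O(1)$-round algorithm can compute a random map with integer coordinates into either of the following spaces:*

1. *$\ell_p^d$, provided $p\ge m+1$ and $512(2c)^{2m}\log n\le d\le n$;*
2. *$\ell_2^{d_0}$, provided $m=1$.*

*The map is faithful with probability $1-o(1)$, at a scale $u$ that depends only on the parameters. In the second case $u$ is an integer.*

**Proof.** Index coordinates by the $2n$ points $z$ of the instance, and put
$$\phi(x)_z=c-\mathrm{dist}(x,z)\ge0 .$$
Let $S=4(2c)^m$. Each $\phi(x)$ is supported on the box or pad of $x$, and has at most $2(2c-1)^m\le S/2$ nonzero entries. Every coordinate is 1-Lipschitz. Hence, reading $1/\infty$ as 0,
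$$\|\phi(x)-\phi(y)\|_p\le S^{1/p}\,\mathrm{dist}(x,y).$$

Suppose that $x$ lies in a box. The points of its color form a product of intervals, each of size at least $w-1\ge\lfloor c/2\rfloor+1$. So at least $(c/2)^m=S/4^{m+1}$ of them are within distance $c/2$ of $x$. If $y$ is outside this box, then $\phi(x)$ and $\phi(y)$ have disjoint supports. For $p\ge m+1$ this gives
$$\|\phi(x)-\phi(y)\|_p\ge\frac c2\Big(\frac{S}{4^{m+1}}\Big)^{1/p}\ge\frac c8\,S^{1/p}. \tag{4}$$

(1) Let $g=\lfloor32\log n\rfloor$. Draw independent uniformly random functions $H_1,\dots,H_g$ from the points to $[S^2]$, and define
$$\psi(x)_{a,b}=\max\{\phi(x)_z:H_a(z)=b\},$$
where an empty maximum is 0. There are $gS^2\le d$ coordinates, and we fill the remaining ones with zeros. Set $u=(gS)^{1/p}$.

Fix $x,y$, and let $U$ be the union of the supports of $\phi(x)$ and $\phi(y)$, so that $|U|\le S$. For each $a$, the $a$th block of $\psi(x)-\psi(y)$ has at most $S$ nonzero entries. Each has magnitude at most $\mathrm{dist}(x,y)$. This proves the upper bound in Definition 6.

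With probability at least $1/2$, the function $H_a$ is injective on $U$. The $a$th block then has the same norm as $\phi(x)-\phi(y)$. By Hoeffding's inequality, this happens for at least $g/4$ values of $a$, except with probability $e^{-g/8}\le n^{-4}$. Take a union bound over all pairs. For the pairs covered by (4), we obtain
$$\|\psi(x)-\psi(y)\|_p\ge(g/4)^{1/p}S^{1/p}\,c/8\ge uc/16,$$
using $p\ge2$.

(2) Here $p=2=m+1$, so (4) applies. Apply Fact 1 to the vectors $\phi(x)$, and let $u=\lceil1.1\sqrt{d_0S}\rceil\le1.8\sqrt{d_0S}$. The upper bound is immediate. The lower bound follows from $0.9\sqrt{d_0S}\,c/8\ge uc/16$.

Both maps are computed by lookups and aggregations on $O(n^3)$ records. ∎

**Lemma 5.** *Let $m\in\{1,2w^2\}$, with $\beta$ as in Lemma 1. Consider an efficient $R$-round $\alpha$-approximation for $W_q$, either in general metrics or in a space to which Lemma 4 applies. If*
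$$\alpha<\frac c{16}\Big(\frac\beta2\Big)^{1/q}, \tag{5}$$
*then there is a tester with $R+O(1)$ rounds.*

**Proof.** Apply the identity or the map of Lemma 4. Run the algorithm, and output 1 if its estimate exceeds $\alpha u(2N)^{1/q}$.

Suppose the map is faithful. By Lemma 1, the image of $X_0$ has $W_q\le u(2N)^{1/q}$. The image of $X_T$ has $W_q\ge(uc/16)(\beta N)^{1/q}$, which exceeds the threshold by (5). In both cases the output is correct with probability at least $2/3-o(1)\ge0.6$. ∎

Every tester below uses at most $BR$ rounds, where $B$ depends only on $\epsilon$ and $C$. Fix the corresponding $K_0$ from Corollary 2. In each proof we assume that the claimed bound fails for all large $n$, and we set
$$R=R(n),\qquad L=2^{K_0R}.$$
We then construct a tester for every large even $k$, contradicting Corollary 2.

**Proof of Theorems 1 and 2.** For Theorem 1, let $D=n$ and $\lambda=\log n/\log\log n$. For Theorem 2, let $D=d/\log n$, with $\lambda$ as stated there. In both cases $16\le D\le n$ and $\lambda\le\log D/\log\log D$, so $\lambda^\lambda\le D$.

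Choose $K\ge K_0$ so that
$$\theta:=2\big(66\cdot2^{K_0-K}\big)^2\le\gamma/4,$$
and suppose that $\alpha\le2^{-KR}\sqrt\lambda$. Take $q=1$, $c=\lceil65\alpha\rceil$, and $m=2w^2$. Since $R\ge1$,
$$w=Lc\le66\cdot2^{K_0-K}\sqrt\lambda .$$
Therefore $4w\le m\le\theta\lambda\le\lambda$, and
$$(4w)^{2m}\le\lambda^{2\theta\lambda}\le D^{2\theta}. \tag{6}$$

The parameters are admissible, because $4c(4w)^m\le(4w)^{2m}\le n^{2\theta}\le\nu^\gamma$. With $\beta=1/2$, condition (5) reads $\alpha<c/64$, which holds. Lemma 5 gives a tester in the metric case, proving Theorem 1.

For Theorem 2, it remains to check the conditions of Lemma 4(1). First, $m+1\le2\theta\lambda\le\lambda\le p$. Second, $4w\ge8\cdot2c$ and $m\ge2$, so (6) gives
$$512(2c)^{2m}\log n\le(4w)^{2m}\log n\le D\log n=d .$$
Lemma 5 again gives a tester. ∎

**Proof of Theorem 3.** Let $d=d_0+1$. In both parts we take $m=1$, so that $\beta=1/(Lc)$, and we use Lemma 4(2).

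(1) Choose $\eta>0$ with $(K_0+1)\eta<\gamma(q-1)/(6q^2)$. In particular, $K_0\eta<\gamma/6$. Suppose that $R\le\eta\log n$, so that $L\le n^{K_0\eta}$. Take $c=\lceil n^{\gamma/(6q)}\rceil$. For large $n$,
$$4c^q\cdot4w\le16Lc^{2q}=O(n^{K_0\eta+\gamma/3})\le n^{\gamma/2}\le\nu^\gamma,$$
so the parameters are admissible. The right side of (5) is at least
$$\frac{c^{1-1/q}}{32L}\ge\frac1{32}\,n^{\gamma(q-1)/(6q^2)-K_0\eta}>n^\eta .$$
Lemma 5 gives a tester, with the extra coordinate set to zero.

(2) Choose $K>\max\{2K_0+25,\ 8K_0/\gamma\}$, and suppose that $\xi\le2^{-KR}$. Since $\xi\ge1/n$, we have $L\le n^{K_0/K}$. Take $q=2$ and $c=2000L$. The parameters are admissible for large $n$, because
$$4c^2\cdot4w\le c^4=O(n^{4K_0/K})\le n^{\gamma/2}.$$
Also $5c^2<2^{25}L^2\le2^{KR}$, so $\xi<1/(5c^2)$.

Apply Lemma 4(2) and let $\Lambda=uc$. Append a coordinate that equals 0 on red points and $\Lambda$ on blue points. Suppose the map is faithful. A red–blue pair whose images were at distance $a$ has $a\le\Lambda$, and its new distance satisfies
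$$\Lambda+\frac{a^2}{3\Lambda}\le\sqrt{\Lambda^2+a^2}\le\Lambda+\frac{a^2}{2\Lambda}.$$

By Lemma 1, $X_0$ has a matching with $\sum a^2\le2N\Lambda^2/c^2$. Every matching of $X_T$ has $\sum a^2\ge N\Lambda^2/(256w)$, where $w=c^2/2000$. Hence the resulting Euclidean instances satisfy
$$\mathrm{EMD}_0\le\Lambda\Big(n+\frac N{c^2}\Big),\qquad \mathrm{EMD}_T\ge\Lambda\Big(n+\frac{2.6N}{c^2}\Big).$$
Since $n/4\le N\le n/2$, the second bound is at least $1+1/(5c^2)>1+\xi$ times the first. Running the algorithm and comparing its estimate with $(1+\xi)\Lambda(n+N/c^2)$ gives a tester. ∎
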